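# Event-triggered stabilization of nonlinear systems from noisy data: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, De Persis, Bisoffi and Tesi recently proposed controlling an unknown system $\dot x=A\zeta(x)+Bu$ by a static feedback that is updated when the relative error on a library of functions reaches a constant threshold. We determine what such schemes can achieve if the library may be enlarged. Suppose that the data have full rank, are affected by energy-bounded noise, and rule out $B=0$. For any threshold in $(0,1)$, one scheme globally stabilizes all systems consistent with the data if and only if each of them, taken alone, can be steered arbitrarily close to the origin from every state and has a stabilizable linearization. Stabilization here includes exponential decay and a positive minimum inter-event time on bounded sets of initial states. The enlarged library is locally Lipschitz. The feedback may be discontinuous, but it is linear in that library if there are at least two inputs and every consistent $B$ has full column rank. Examples show that the condition can hold when no continuous static feedback works, and at noise levels exponentially larger than any common Lyapunov function allows. The result is an existence theorem and gives no efficient algorithm.

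## 1. Introduction

An event-triggered controller updates its input only when a condition on the state is met [2]. In [3], such controllers are designed for linear systems directly from data. Chen et al. [1] extend this approach to nonlinear systems whose drift lies in the span of a known library. They introduce the *error-library threshold*, which transmits when the sampling error on the library reaches a fixed fraction of the library's norm. Their designs need no input-to-state stability (ISS) assumption. They use noise-free data and quadratic Lyapunov functions, and their guarantees are in general regional. This leaves open when a data set admits a stabilizing scheme of this kind at all.

Designs from noisy data usually seek a Lyapunov function common to all consistent systems; see [3, 4] for event-triggered linear control and [5, 6] for nonlinear control without triggering. An obvious necessary condition is that each consistent system be stabilizable on its own. For linear static feedback this condition is not sufficient [7]. Recent results for discrete-time linear systems show that robust stabilization can require a nonlinear controller with internal state [8], and memory also helps within the class of linear controllers [9]. Classical switching adaptive controllers [10, 11] likewise rely on an internal state.

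The scheme of [1] has no clock and stores only the last sample, so one would expect it to share the limitations of static feedback. We show that, with a suitable library, the necessary condition is also sufficient.

**Considered framework.** We keep the system class, the rank condition and the triggering rule of [1]. We allow noisy data, and we assume that they exclude $B=0$. The designer may choose the static feedback and replace the library by a larger one whose span contains it. The new library must be locally Lipschitz, but need not be smooth at the origin.

**Contribution.** Theorem 1 shows that, in this framework, one scheme globally stabilizes all consistent systems exactly when each of them is stabilizable in the sense of Definition 2. The threshold can be prescribed arbitrarily in $(0,1)$. If the original library has $s$ entries and there are $m$ inputs, then $4(s+m)+13$ entries suffice. To our knowledge, no necessary and sufficient condition was previously available for this problem.

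The mechanism is that a triggering rule decides where the state is sampled. The position of the last sample can therefore encode the memory of an adaptive controller, and we show that the error-library rule can read and rewrite this memory. Related ideas are signalling through the plant state [12] and conveying information by the timing of events [13]. Here the controller never observes time.

Two examples quantify what is lost by emulation, in which a continuous-time stabilizer is designed first. In the first, no continuous static feedback stabilizes all consistent systems, but an event-triggered one does. In the second, a linear system of order $n$, our condition tolerates noise of order $1/n$, whereas a common Lyapunov function requires noise exponentially small in $n$.

**Structure.** Section 2 states the problem. Section 3 constructs the feedback. Section 4 constructs the library and proves the main result. Section 5 contains the examples.

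**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $M^\dagger$ for the pseudoinverse and $\otimes$ for the Kronecker product. A list $(x_1,\dots,x_N)$ of vectors is stacked into a column. Balls are centered at the origin unless stated otherwise.

## 2. Problem formulation

### 2.1. System and control objective

Consider
$$\dot x=A\zeta(x)+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $A,B$ are unknown and $d$ is a measurable perturbation. A *scheme* consists of a map $\kappa$ with $\kappa(0)=0$, a continuous vector function $\psi$ with $\psi(0)=0$, and a threshold $\sigma$. It acts, from $t_0=0$, by
$$u(t)=\kappa(x(t_k)),\qquad t\in[t_k,t_{k+1}), \tag{2}$$
$$t_{k+1}=\inf\{t>t_k:\ |\psi(x(t_k))-\psi(x(t))|=\sigma|\psi(x(t))|\}, \tag{3}$$
with $t_{k+1}=+\infty$ if $x(t_k)=0$. For $\psi=\zeta$ and $\kappa=K\zeta$, this is the scheme of [1, §4.2].

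**Definition 1.** A scheme *stabilizes* a set $\Sigma$ of pairs $(A,B)$ if, for every $R>0$, there are $C,\lambda,\tau,\delta>0$ with the following property. For every $(A,B)\in\Sigma$, every maximal solution of (1)–(3) with $|x(0)|\le R$ and $|d(t)|\le\delta|x(t)|$ is defined for all $t\ge0$ and satisfies
$$|x(t)|\le Ce^{-\lambda t}|x(0)|,\qquad t_{k+1}-t_k\ge\tau . \tag{4}$$

In particular, for $d=0$ the origin is globally asymptotically stable.

**Definition 2.** A pair $(A,B)$ is *stabilizable* if, with $d=0$:

- (S1) every state can be steered arbitrarily close to the origin by piecewise constant inputs;
- (S2) the linear pair $(A\frac{\partial\zeta}{\partial x}(0),B)$ is stabilizable.

### 2.2. Scenario of interest

**Assumption 1.** The library $\zeta\colon\mathbb R^n\to\mathbb R^s$ is known and smooth, and $\zeta(0)=0$.

Finitely many offline samples of $u$, $\zeta(x)$ and $\dot x$ form the columns of $U_0$, $Z_0$ and $X_1$. Given a noise bound $\Delta$, the systems consistent with the data are
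$$\Sigma:=\{(A,B):\ X_1=AZ_0+BU_0+D\ \text{ for some } D \text{ with } DD^\top\preceq\Delta\Delta^\top\}.$$
We take the bound to be valid, so that $\Sigma$ contains the true system.

**Assumption 2.** The matrix $W:=\left[\begin{smallmatrix}Z_0\\U_0\end{smallmatrix}\right]$ has full row rank.

**Assumption 3.** No pair in $\Sigma$ has $B=0$.

Assumption 3 says that the data show the input to have some effect. The data enter our proofs only through the next lemma.

**Lemma 1.** *Under Assumptions 2–3, $\Sigma$ is compact, and there are a unit vector $w\in\mathbb R^n$ and a vector $u_0\in\mathbb R^m$ such that $w^\top Bu_0\ge1$ on $\Sigma$.*

*Proof.* Let $[A_c\ B_c]:=X_1W^\dagger$, let $D_c:=X_1-[A_c\ B_c]W$, and let $Q:=\Delta\Delta^\top-D_cD_c^\top$. Completing the square as in [5] gives $Q\succeq0$ and
$$\Sigma=\{[A_c\ B_c]+Q^{1/2}\Upsilon(WW^\top)^{-1/2}:\ \|\Upsilon\|\le1\}.$$
Thus $\Sigma$ is compact and convex, and $B=B_c+Q^{1/2}\Upsilon H$ for a fixed $H$ of full column rank.

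Suppose that every $u$ is annihilated by some consistent $B$. Then $Y:=(Q^{1/2})^\dagger B_c$ satisfies $B_c=Q^{1/2}Y$ and $|Yu|\le|Hu|$ for all $u$. Hence $\Upsilon=-YH^\dagger$ has norm at most one and gives $B=0$, which is excluded.

So, for some $u_0$, the compact convex set $\{Bu_0:(A,B)\in\Sigma\}$ misses the origin. Separate it from the origin by a unit vector $w$ and rescale $u_0$. ∎

## 3. Learning a feedback controller from data

In this section and in Section 4.1, Assumptions 1–3 hold and every pair in $\Sigma$ is stabilizable. We first design a controller with a clock and a memory, and then remove both.

### 3.1. A steering rule with memory

We call $w^\top x$ the *height* of $x$. For $\theta=(A,B)\in\Sigma$, put
$$c:=w^\top Bu_0,\qquad b:=Bu_0/c,\qquad \Pi:=I-bw^\top .$$
States of size about $2^j$ will be handled at *level* $j\in\mathbb Z$. Dividing $x,u,d$ by $2^j$ replaces $\zeta$ in (1) by $\zeta_j(y):=2^{-j}\zeta(2^jy)$. As $j\to-\infty$, these functions converge in $C^1$ on bounded sets to $\zeta_{-\infty}(y):=\frac{\partial\zeta}{\partial x}(0)y$. For $v=(v',v'')\in\mathbb R^m\times\mathbb R$, define
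$$F_{\theta,j}(y,v):=c^{-1}\Pi\,(A\zeta_j(y)+Bv')+bv''.$$

**Lemma 2.** *For each $j\in\mathbb Z$ there are $R_j\ge2$ and $\delta_j,\bar h_j>0$ such that, for each $h\in(0,\bar h_j]$, some map $\pi$ from finite sequences in $\mathbb R^n$ to $\{|v|\le R_j\}$ has the following property.*

*Call $(\xi_0,\dots,\xi_i)$ final if $|\xi_i|\le\frac12$, or $|\xi_i|>R_j$, or $ih>R_j$. Suppose that $|\xi_0|\le2$, that $I$ is the first index at which the sequence is final, and that for some $\theta\in\Sigma$*
$$\big|\xi_{i+1}-\xi_i-hF_{\theta,j}\big(\xi_i,\pi(\xi_0,\dots,\xi_i)\big)\big|\le\delta_jh\qquad(0\le i<I). \tag{5}$$
*Then $|\xi_I|\le\frac12$. The constants and the maps can be taken the same for all sufficiently negative $j$.*

*Proof.* Fix $j\in\mathbb Z\cup\{-\infty\}$. Write $F_{\theta,j}(y,v)=\Theta z$, where $z=(\zeta_j(y),v)\in\mathbb R^N$, $N=s+m+1$, and $\Theta$ ranges over a compact set.

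If $\dot y=A\zeta_j(y)+Bu$, then $y(t/c)$ is a trajectory of $F_{\theta,j}$ with $v'=u$ and $v''=c^{-1}w^\top(A\zeta_j(y)+Bu)$. By (S1), or by (S2) when $j=-\infty$, every state can therefore be steered into the ball of radius $\frac14$ along $F_{\theta,j}$ by a piecewise continuous input.

Convergence of Euler's method, Gronwall's inequality and a finite cover now give, for each $\rho\ge2$, numbers $\epsilon(\rho)\in(0,1]$ and $\Gamma(\rho)\ge\rho$ with the following property. Every $(\Theta,\xi)$ with $|\xi|\le\rho$ has a *plan*, that is, an input bounded by $\Gamma(\rho)$ such that, for $h\le\epsilon(\rho)$, any sequence from $\xi$ that follows the Euler recursion with errors at most $\epsilon(\rho)h$ per step reaches the ball of radius $\frac12$ within time $\Gamma(\rho)$. Until then it stays in the ball of radius $\Gamma(\rho)$.

Put $\rho_0=2$, $\rho_{p+1}=\Gamma(\rho_p)+1$ and $\epsilon_p=\epsilon(\rho_p)$. The map $\pi$ works in rounds $p=0,\dots,N$. At the start of round $p$, it picks a matrix $\Theta_p$ in the compact set that explains all previous increments to within $\delta_jh$. It follows the plan for $\Theta_p$ and the current point. The round *fails* at the first increment that differs from the prediction of $\Theta_p$ by more than $\epsilon_ph$. On sequences for which these instructions cannot be carried out, set $\pi=0$.

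Let $\delta_j\le1$, and take $\bar h_j\le\min_p\epsilon_p$ so small that every step in these rounds that obeys (5) has length at most one. Under (5), the true matrix $\Theta$ is always an admissible choice, and round $p$ starts in the ball of radius $\rho_p$. If all rounds fail, the vectors $z_p$ at the failing steps satisfy
$$|(\Theta-\Theta_p)z_p|\ge\epsilon_p-\delta_j,\qquad |(\Theta-\Theta_p)z_{p'}|\le2\delta_j\quad(p'<p).$$
All unknowns here lie in compact sets independent of $\delta_j$ and $h$. If these inequalities were solvable for every $\delta_j>0$, they would be solvable for $\delta_j=0$. Then $z_0,\dots,z_N$ would be linearly independent in $\mathbb R^N$, which is impossible.

So, for small $\delta_j$, some round reaches the ball of radius $\frac12$. The number $R_j:=\rho_1+\dots+\rho_{N+1}$ bounds the states, the inputs and the elapsed time.

Finally, the objects obtained for $j=-\infty$, with the tolerance halved, serve for all sufficiently negative $j$. ∎

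Bounding the number of failures by a dimension count follows an idea of regulation-triggered identification [14].

### 3.2. Removing the clock

Let $\bar f(\rho):=\rho+\max\{|A\zeta(x)|:(A,B)\in\Sigma,\ |x|\le\rho\}$ and $\bar b:=\max_\Sigma\|B\|$. We speak of the *full-rank case* if $m\ge2$ and every consistent $B$ has full column rank. In that case, let $\underline b>0$ be the least singular value of $B$ over $\Sigma$, and put $\Lambda:=4\bar b/\underline b$. Otherwise put $\Lambda:=2$.

An input $v'\pm Mu_0$ is *upward* (sign $+$) or *downward* (sign $-$) at $y\neq0$ if
$$M\ge\Lambda\big(\bar f(2|y|)+\bar b|v'|\big).$$
Under such an input, as long as $|x|\le2|y|$ and $|d|\le|x|$, we have $|\dot x\mp Mcb|\le M/2$. Hence
$$\pm w^\top\dot x\ge|y|,\qquad|\dot x|\le L\,|w^\top\dot x|,\qquad L:=1+2\max_\Sigma|b|. \tag{6}$$
The height travelled can thus serve as a clock. The next lemma shows that one up-and-down motion performs one Euler step of $F_{\theta,j}$. The projection $\Pi$ arises as in the equivalent-control method [15].

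Define
$$\mathcal A_j:=\{x:\ 2^{j-2}\le|x|\le2^j(R_j+1)\}.$$
These annuli form a locally finite family in $\mathbb R^n\setminus\{0\}$.

**Lemma 3.** *There are constants $C_j\ge1$, equal for all sufficiently negative $j$, with the following properties. Let $|v|\le R_j$ and $M\ge C_j$. Then $2^j(v'\pm Mu_0)$ is upward, respectively downward, at every point of $\mathcal A_j$.*

*Further, let $|\xi|\le R_j$, $Mh\le1/C_j$, $\eta\le h$ and $\delta\le1$. Suppose that a solution of $\dot y=A\zeta_j(y)+Bu+d$, with $|d|\le\delta|y|$,*

- *starts within $\eta$ of $\xi$;*
- *is driven by $v'+Mu_0$ up to a height within $\eta$ of $w^\top\xi+Mh/2$;*
- *is then driven by $v'-Mu_0$ to within $\eta$ of a point $\xi^+$ with $|w^\top(\xi^+-\xi)-hv''|\le\eta$.*

*Then*
$$|\xi^+-\xi-hF_{\theta,j}(\xi,v)|\le C_j\big(1/M+Mh+\eta/h+\delta\big)h .$$

*Proof.* The first claim holds for large $C_j$, uniformly as $j\to-\infty$, because $\bar f(\rho)=O(\rho)$ near zero. The implied constants below are uniform in the same sense, and independent of $\theta,\xi,v,M,h,\eta,\delta$.

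By (6), the height is monotone in each phase, and the path has length at most $L(Mh+hR_j+5\eta)=O(Mh)$. For large $C_j$, this keeps the path in the ball of radius $R_j+1$, where (6) applies. The total variation of the height is $Mh+O(h)$, and $|w^\top\dot y|=Mc+O(1)$. The two phases therefore last $h/c+O(h/M)$ in total. Since $\Pi Bu_0=0$, integration gives
$$\Pi(\xi^+-\xi)=\frac hc\,\Pi(A\zeta_j(\xi)+Bv')+O(h/M+Mh^2+\eta+\delta h).$$
Add $bw^\top(\xi^+-\xi)=hbv''+O(\eta)$ to conclude. ∎

### 3.3. Removing the memory

We now give each possible history its own small region of the state space.

Fix $M_j\ge\max\{C_j,\,8R_j,\,4C_j/\delta_j\}$. Let $\omega\colon\mathbb R^n\setminus\{0\}\to(0,\frac1{10}]$ be continuous and constant near the origin; it will be specified in Section 4.1. Put
$$\mathcal N(y):=\{x:|x-y|\le\omega(y)|y|\}.$$
Choose $h_j\le\bar h_j$, and then $\eta_j\le h_j$, so small that $M_jh_j\le1/C_j$ and
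$$C_j(M_jh_j+\eta_j/h_j)\le\delta_j/2,\qquad 4LM_jh_j2^j\le\omega(y)|y|\quad\forall y\in\mathcal A_j. \tag{7}$$
These choices, and all later ones, are made identically up to the factor $2^j$ for all sufficiently negative $j$.

**The forest of level $j$.** We work in scaled coordinates and drop the index from $M,h,\eta$. A *screen* for a compact set is a finite set at Hausdorff distance less than $\eta/(20L)$ from it. Each node $q$ of the forest has an *anchor* $\xi_q\in\mathbb R^n$ and an *arrival sign* $\varsigma_q$.

The anchors of the roots form a screen for the shell $1\le|y|\le2$ and lie in its interior. Roots have generation zero and arrival sign $+$.

For a node $q$ of generation $2i$, let $(\xi_0,\dots,\xi_i)$ be the anchors of the even-generation nodes on the branch ending at $q$. If this sequence is final, $q$ is a leaf. Otherwise, put $v=\pi(\xi_0,\dots,\xi_i)$ and proceed as follows.

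- The node $q$ has input $u_q=v'+Mu_0$ and target height $w^\top\xi_i+Mh/2$.
- Its children have arrival sign $+$, input $v'-Mu_0$ and target height $w^\top\xi_i+hv''$.
- Its grandchildren have arrival sign $-$.

For every non-leaf node $q$, the anchors of its children form a screen for the disc of points that have its target height and lie within $LMh$ of $\xi_q$. The forest is finite, since every sequence with $ih>R_j$ is final.

**Stations.** For a node $q$, let
$$a(y):=\varsigma_qw^\top(y-\xi_q),\qquad \varrho(y):=|(I-ww^\top)(y-\xi_q)|.$$
Given a thickness $0<\varepsilon_q\le\eta/(100L)$, the *station* of $q$ is the cylinder $\{|a|\le8\varepsilon_q,\ \varrho\le0.7\eta\}$. It lies within $\eta$ of $\xi_q$. It contains three *gates*, each with a *core*: for $\nu=1,2,3$,
$$G_q^\nu:=\Big\{|a-3(\nu-1)\varepsilon_q|\le\varepsilon_q,\ \varrho\le\tfrac{2\nu}{10}\eta\Big\},\qquad \operatorname{core}G_q^\nu:=\Big\{a=3(\nu-1)\varepsilon_q,\ \varrho\le\tfrac{2\nu-1}{10}\eta\Big\}.$$

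Now multiply all lengths, anchors and inputs of level $j$ by $2^j$. Each station of level $j$ lies within $4LM_jh_j2^j$ of the anchor of a non-leaf node of even generation. By (7), it lies in $\mathcal A_j$.

Each anchor can be chosen from an open set. Choosing them successively, we avoid countably many hyperplanes and make the heights of all anchors, over all levels, distinct. For the forest shared by the very negative levels, this means that the heights are nonzero and that no ratio of two of them is a power of two. The central discs $\{a=0\}$ of the stations are then disjoint and locally finite in $\mathbb R^n\setminus\{0\}$. We take the thicknesses so small that the stations are pairwise disjoint.

The *exterior* is $\mathbb R^n\setminus\{0\}$ with the inner cylinder $\{|a|<7.5\varepsilon_q,\ \varrho<0.65\eta\}$ of each station removed. Its core is $\mathbb R^n\setminus\{0\}$ with the interiors of the stations removed. The gates and the exterior are called *zones*. They are pairwise disjoint, and their *successors* are defined by
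$$\text{exterior, or }G^3_{\rm leaf}\ \longrightarrow\ G^1_{\rm root},\qquad G_q^1\longrightarrow G_q^2\longrightarrow G_q^3\longrightarrow G^1_{\text{child of }q}. \tag{8}$$

**The feedback.** Let $\kappa_0(x)=M_0(x)u_0$ be upward at every $x\ne0$, where $M_0$ is smooth away from the origin and proportional to $|x|$ near it. For each non-leaf node $q$, set $\kappa=u_q$ on $G^3_q$ and on the first two gates of every child of $q$. Elsewhere set $\kappa=\kappa_0$, with $\kappa(0)=0$.

In the full-rank case we smooth $\kappa$ without changing it on the zones. For each gate with a constant input $u$, take a smooth cutoff $\beta$ with values in $[0,1]$ that equals one on the gate. Take the supports disjoint, inside the inner cylinders, and away from the other gates. Since $m\ge2$, a smooth path $\hat u$ on the unit sphere joins $u_0/|u_0|$ to $u/|u|$. On the support of $\beta$, set
$$\kappa=\big((1-\beta)|\kappa_0|+\beta|u|\big)\,\hat u(\beta).$$
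An input that is upward or downward at $y$ has norm at least $2\bar f(2|y|)/\underline b$. So the interpolated values satisfy $|B\kappa(y)|\ge2\bar f(2|y|)$.

In either case,
$$|\kappa(x)|\le|\kappa_0(x)|+\max\{2^j(R_j+M_j|u_0|):x\in\mathcal A_j\}. \tag{9}$$
The right-hand side is $O(|x|)$ on bounded sets and does not depend on $\omega$.

**Lemma 4.** *Let $(A,B)\in\Sigma$ and $|d|\le|x|$, and hold the input $\kappa(y)$ from the state $y\ne0$.*

*(a) If $y$ is in a zone, the solution reaches the core of a successor of that zone. If the zone is $G_q^1$ or $G_q^2$, it does so inside the station of $q$, with $a$ increasing.*

*(b) If $y$ is in a station, the solution reaches the core of the exterior.*

*In both cases this takes time at most one, and the solution stays in $\mathcal N(y)$ meanwhile. Moreover, if $y$ is in the station of $q$, then $\mathcal N(y)$ contains that station and the anchor of the parent of $q$, if there is one.*

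*Proof.* The last claim follows from (7). Inside $\mathcal N(y)$, the velocity has a component of at least $|y|$ along one of the fixed directions $\pm w$ or $B\kappa(y)$. This gives (b) and the time bound.

Let us prove (a), using the scaled coordinates of the relevant level. From $G_q^\nu$ with $\nu\le2$, the input increases $a$. The plane of the next core is reached after a height change of at most $4\varepsilon_q$. By (6), the lateral drift is at most $4L\varepsilon_q<\eta/10$, so the solution meets that core.

For the other zones we use the following consequence of (6). Suppose that the path passes through a point of a screened set and extends by $\eta/(20L)$ in height on both sides of that point. Then it crosses the plane of a nearby anchor within $\eta/20+\eta/(20L)\le\eta/10$ of the anchor. It thus meets the core of a first gate.

From the third gate of a non-leaf node $q$, the height still to be travelled lies in $[Mh/4,3Mh/4]$, because $M\ge8R_j\ge16$. The solution therefore reaches the target disc of $q$ and meets the core of a child's first gate. It stays within $2LMh$ of $\xi_q$, hence in $\mathcal N(y)$ by (7).

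From the exterior or the third gate of a leaf, the input is upward. In the original coordinates, the solution stays in $\mathcal N(y)$ while its height rises by $\omega(y)|y|/L$. Halfway up, it lies in some shell $2^j\le|x|\le2^{j+1}$. Then $y\in\mathcal A_j$, and by (7) each half of the rise exceeds $2^j\eta_j$. So the solution meets the core of a root's first gate. ∎

## 4. Learning a triggering policy from data

### 4.1. The enlarged library

We need a library for which the samples follow (8). The rule must ignore all the other gates that the solution crosses. It must also recover from an arbitrary initial state.

Fix $\sigma\in(0,1)$. For $\mu>0$, put
$$\alpha:=\frac{\sigma^2}{2(1+\mu)},\qquad g(t):=\frac{1-\alpha-\frac12\big((1-\sigma^2)e^{\mu t}+e^{-\mu t}\big)}{\alpha\mu}.$$
Then $g(0)=1$, and $g'\to1$ uniformly on $[-1,1]$ as $\mu\to0$. Fix $\mu\le10^{-3}$ such that $\mu^{-1}\log2$ is an integer and
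$$g\text{ is strictly increasing and }|g(t)-1-t|\le0.01\quad\text{on }[-1,1]. \tag{10}$$

Let $\bar\zeta:=(\zeta,\kappa)$ in the full-rank case, and $\bar\zeta:=(\zeta,0)\in\mathbb R^{s+m}$ otherwise. Choose a function $r_0\ge\max\{|x|,4|\bar\zeta|/\sqrt\alpha\}$ that is smooth away from the origin and proportional to $|x|$ near it. By (9), this can be done before $\omega$ is chosen. Put $\ell_0:=\mu^{-1}\log r_0$. Now choose $\omega$ so that $\ell_0$ oscillates by at most $0.01$ on every $\mathcal N(y)$. This completes the construction of Section 3.3.

Each zone receives a *key* and a *lock* in $\mathbb R^8$. An event will occur when the key of the last sample fits the lock at the current state. Name four coordinate vectors $e_F,e_S,e_1,e_2$, and let $E_0,E_1$ be the two remaining coordinate planes.

For each non-leaf node $q$, let $n_q:=\lfloor50\,\ell_0(\xi_q)\rfloor$. Choose a unit vector $p_q\in E_{n_q\bmod2}$ with nonnegative entries, such that $p_{\tilde q}\ne p_q$ whenever
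$$\tilde q\ne q,\qquad \tfrac12<|\xi_{\tilde q}|/|\xi_q|<2. \tag{11}$$
For given $q$, only finitely many non-leaf nodes $\tilde q$ satisfy (11). So there is $\iota_q\in(0,0.1]$ such that
$$(1+\iota_q)\,p_{\tilde q}^\top p_q<1\quad\text{for all these }\tilde q. \tag{12}$$
Near the origin, halving $\xi_q$ changes $n_q$ by an even integer. These choices can therefore also be repeated from level to level.

For a child $q'$ of $q$, put
$$\gamma_{q'}:=(1+\iota_q)\,g\big(\ell_0(\xi_{q'})-n_q/50-0.3\big).$$
The zones receive the following data.

| zone $Z$ | $\mathrm{key}_Z$ | $\mathrm{lock}_Z$ | type | $\ell_Z(x)$ |
|---|---|---|---|---|
| $G^1_q$, $q$ a root | $e_1$ | $0.9\,e_S$ | 1 | $\ell_0(\xi_q)-0.6$ |
| $G^1_{q'}$, $q'$ a child of $q$ | $e_1$ | $\gamma_{q'}p_q$ | 1 | $\ell_0(\xi_{q'})-0.6$ |
| $G^2_q$ | $e_2$ | $2e_1$ | 2 | $\ell_0(x)$ |
| $G^3_q$, $q$ not a leaf | $p_q$ | $0.9\,e_2$ | 3 | $n_q/50-0.3$ |
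| $G^3_q$, $q$ a leaf | $e_S$ | $0.9\,e_2$ | 3 | $\ell_0(x)-0.3$ |
| exterior | $e_S$ | $0.9\,e_F$ | 3 | $\ell_0(x)-0.3$ |

On zones of types 1, 2 and 3, the difference $\ell_Z-\ell_0$ equals $-0.6$, $0$ and $-0.3$, up to errors of $0.01$, $0$ and $0.03$, respectively. By (10), $0<\gamma_{q'}\le1.1\cdot0.76<0.9$.

Take a smooth *depth* function $\operatorname{dep}\colon\mathbb R^n\setminus\{0\}\to[0,4]$ that vanishes outside the zones and equals $4$ on their cores. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $\chi_i:=\chi(\operatorname{dep}-i+1)$ for $i=1,\dots,4$, and let $\mathbf t_0,\dots,\mathbf t_3$ be the coordinate vectors of $\mathbb R^4$. On a zone $Z$, define
$$\begin{aligned}
\mathrm{key}&:=\chi_1\,\mathrm{key}_Z+(1-\chi_2)e_F, & \mathrm{lock}&:=\chi_4\,\mathrm{lock}_Z,\\
\mathbf t&:=(1-\chi_3)\mathbf t_0+\chi_3\mathbf t_{\mathrm{type}(Z)}, & \ell&:=(1-\chi_3)\ell_0+\chi_3\ell_Z .
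\end{aligned}$$
Outside the zones, use the same formulas with all $\chi_i=0$. With $r:=e^{\mu\ell}$, the library is
$$\psi:=\Big(\sqrt{1-\alpha}\;r,\ \ \sqrt{\alpha\mu}\;r\,\big(\tfrac1{10}\mathrm{key}-10\,\mathrm{lock}\big),\ \ \mathbf t\otimes(\phi,\bar\zeta)\Big),\qquad\psi(0):=0, \tag{13}$$
where the scalar $\phi>0$ is determined by $|\psi|=r$. The number of entries is $1+8+4(1+s+m)=4(s+m)+13$.

**Lemma 5.** *The library $\psi$ is well defined, locally Lipschitz, and smooth away from the origin. It satisfies $|\psi(x)|\ge|x|/2$, and $\bar\zeta$ is a linear function of $\psi$. For $x\in\mathcal N(y)$, the quantity $|\psi(y)-\psi(x)|-\sigma|\psi(x)|$ has the sign of*
$$J(y,x):=\mathrm{key}(y)^\top\mathrm{lock}(x)+\mathrm{key}(x)^\top\mathrm{lock}(y)-g\big(\ell(x)-\ell(y)\big)-P(y,x),$$
*where, for some $P_0(y,x)\ge0$,*
$$P(y,x)=\tfrac1{100}\mathrm{key}(x)^\top\mathrm{key}(y)+100\,\mathrm{lock}(x)^\top\mathrm{lock}(y)+P_0(y,x)\,\mathbf t(x)^\top\mathbf t(y)\ \ge0 .$$
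*Moreover, $0<g(\ell(x)-\ell(y))<2$.*

*Proof.* We have $r\ge r_0/2$, so $|\bar\zeta|^2\le\alpha r^2/4$. Also $|\frac1{10}\mathrm{key}-10\,\mathrm{lock}|\le21$ and $\frac12\le|\mathbf t|^2\le1$. Therefore
$$\phi^2=\frac{\alpha r^2\big(1-\mu|\frac1{10}\mathrm{key}-10\,\mathrm{lock}|^2\big)}{|\mathbf t|^2}-|\bar\zeta|^2\ \ge\ \frac{\alpha r^2}4\ \ge\ |\bar\zeta|^2 .$$
So $\psi$ is well defined and smooth away from the origin.

Near the origin, halving $x$ leaves key, lock and $\mathbf t$ unchanged and halves $r$ and $\kappa$. Since $\zeta$ is smooth and $\phi\ge\sqrt\alpha\,r/2$, the derivative of $\psi$ is bounded there. Hence $\psi$ is locally Lipschitz. The entries of $\mathbf t$ sum to one, so adding the four blocks of $\mathbf t\otimes(\phi,\bar\zeta)$ recovers $\bar\zeta$.

Expanding the squares with $|\psi|=r$ gives
$$|\psi(y)-\psi(x)|^2-\sigma^2|\psi(x)|^2=2\alpha\mu\,r(x)r(y)\,J(y,x),$$
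with
$$P_0=\frac{\phi(x)\phi(y)+\bar\zeta(x)^\top\bar\zeta(y)}{\alpha\mu\,r(x)r(y)}.$$
Here $P_0\ge0$ because $\phi\ge|\bar\zeta|$. Keys, locks and $\mathbf t$ have nonnegative entries, so $P\ge0$. Finally, $|\ell(x)-\ell(y)|\le0.7$, and (10) gives the bounds on $g$. ∎

Call a point *settled* if its depth is at least $3$. At a settled point of $Z$ we have $\mathrm{key}=\mathrm{key}_Z$ and $\ell=\ell_Z$. The lock is nonzero only at settled points.

**Proposition 1.** *Consider (1)–(3) with $(A,B)\in\Sigma$ and $|d|\le|x|$, and let $y=x(t_k)\ne0$. Then $t_{k+1}\le t_k+1$, the solution stays in $\mathcal N(y)$ until $t_{k+1}$, and $x(t_{k+1})$ is settled. If $y$ is settled in a zone $Z$, then $x(t_{k+1})$ lies in a successor of $Z$.*

*Proof.* **An event occurs.** We have $J(y,y)<0$. It suffices to show that $J(y,x^*)>0$ at a core point $x^*$ provided by Lemma 4.

Suppose that $\operatorname{dep}(y)<1$. Then $y$ is in a station, and we take $x^*$ in the core of the exterior. The key of $y$ contains $e_F$ with coefficient one. Also $\mathrm{lock}(y)=0$, $\mathbf t(y)=\mathbf t_0$ and $\ell(y)=\ell_0(y)$. Hence $J(y,x^*)\ge0.9-0.76-0.01>0$.

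Suppose that $\operatorname{dep}(y)\ge1$. Then $y$ is in a zone $Z$, and we take $x^*$ in the core of a successor $Z'$. The table shows that $P(y,x^*)=0$. Since $\ell(y)\ge\ell_Z(y)$,
$$J(y,x^*)\ge\mathrm{key}_Z^\top\mathrm{lock}_{Z'}-g\big(\ell_{Z'}(x^*)-\ell_Z(y)\big).$$
If $Z'$ is a second gate, the first term is $2$ and exceeds the second. If $Z'$ is the first gate of a child of $q$, the first term is $1+\iota_q$ times the second. In the remaining cases, the first term is $0.9$ and the second is at most $0.76$. So $J(y,x^*)>0$.

**The new sample is settled.** Let $x=x(t_{k+1})$, so that $J(y,x)=0$. We claim that $\mathrm{key}(x)^\top\mathrm{lock}(y)=0$. Otherwise $y$ is settled, and the table leaves four possibilities:

1. $y$ is in a second gate and $x$ is in a first gate;
2. $y$ is in the exterior and $\operatorname{dep}(x)<2$;
3. $y$ is in a third gate and $x$ is in a second gate;
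4. $y$ is in a first gate and $x$ is in a zone of type 3.

Lemma 4(a) excludes the first. In the other three, $\mathrm{key}(y)^\top\mathrm{lock}(x)=0$, $\mathrm{key}(x)^\top\mathrm{lock}(y)\le0.9$ and $\ell(x)>\ell(y)$. Then $J(y,x)\le0.9-1<0$, a contradiction. Thus
$$\mathrm{key}(y)^\top\mathrm{lock}(x)\ge g\big(\ell(x)-\ell(y)\big)>0, \tag{14}$$
and $x$ is settled.

**The new sample is in a successor.** Let $y$ be settled. If its key is $e_S$, then (14) places $x$ in the first gate of a root. If its key is $e_1$ or $e_2$, then (14) and Lemma 4(a) place $x$ in the next gate of the same station.

It remains to treat $y\in G^3_{\tilde q}$ with $\tilde q$ not a leaf. By (14), $x\in G^1_{q'}$, where $q'$ is a child of some node $q$ with $p_{\tilde q}^\top p_q>0$. So $n_{\tilde q}$ and $n_q$ have the same parity. Since $\xi_{\tilde q},x\in\mathcal N(y)$ and $\xi_q\in\mathcal N(x)$, we have
$$|\ell_0(\xi_{\tilde q})-\ell_0(\xi_q)|\le0.02,\qquad \tfrac12<|\xi_{\tilde q}|/|\xi_q|<2 .$$
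The first inequality gives $|n_{\tilde q}-n_q|\le1$, hence $n_{\tilde q}=n_q$. It follows that $\gamma_{q'}=(1+\iota_q)\,g(\ell(x)-\ell(y))$. Now (14) gives $(1+\iota_q)p_{\tilde q}^\top p_q\ge1$, and (12) forces $\tilde q=q$. ∎

### 4.2. Main result

**Theorem 1.** *Let Assumptions 1–3 hold and let $\sigma\in(0,1)$. The following are equivalent.*

*(a) Every pair in $\Sigma$ is stabilizable in the sense of Definition 2.*

*(b) Some scheme (2)–(3) with threshold $\sigma$ stabilizes $\Sigma$ in the sense of Definition 1.*

*When they hold, the scheme can be chosen with these further properties.*

- *The library $\psi$ has $4(s+m)+13$ entries, is locally Lipschitz, and is smooth away from the origin. Its span contains the entries of $\zeta$.*
- *The feedback $\kappa$, possibly discontinuous, is $O(|x|)$ on bounded sets. If $m\ge2$ and every consistent $B$ has full column rank, then $\kappa=K\psi$ for a constant matrix $K$.*
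- *If $\zeta(x)=x$, the constants $C,\lambda,\tau,\delta$ do not depend on $R$.*

*Proof.* Let us prove that (b) implies (a). Property (S1) follows from (4). If (S2) fails, there is a complex vector $p\ne0$ with
$$p^*B=0,\qquad p^*A\tfrac{\partial\zeta}{\partial x}(0)=\lambda_0p^*,\qquad \operatorname{Re}\lambda_0\ge0 .$$
For $d=0$ and $|x(0)|\le1$, we then have $\frac d{dt}p^*x=\lambda_0p^*x+O(|x|^2)$. Multiply by $e^{-\lambda_0t}$, integrate over $[0,\infty)$ and use (4). This gives $|p^*x(0)|=O(|x(0)|^2)$ for all small $x(0)$, which is impossible.

Let us prove that (a) implies (b), with $\kappa$ from Section 3.3 and $\psi$ from (13). Fix $R$ and let $\delta\le1$. A solution that starts at the origin stays there, so let $0<|x(0)|\le R$.

By Proposition 1, $x(t_1)$ is settled, and from then on the samples follow (8). Descending a branch of level $j$ takes at most $6(R_j/h_j+2)$ events, spaced at most one time unit apart. Meanwhile $|x|\le1.1\cdot2^j(R_j+1)$. On any set of levels that is bounded above, the level constants take only finitely many values.

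The sample $x(t_1)$ may lie in the middle of a branch that records a false history. The level $j$ of that branch satisfies $2^{j-2}\le1.1|x(0)|$, and the samples simply descend to a leaf. In every case, then, the samples reach the first gate of a root within a time that depends only on $R$. Until then $|x|\le C'|x(0)|$, and the level $j_1$ of the root satisfies $2^{j_1}\le C'|x(0)|$, where $C'$ depends only on $R$.

Fix $\delta\in(0,1]$ with $\delta\le\delta_j/(4C_j)$ for all $j$ such that $2^j\le C'R$. Suppose that the samples enter a root of such a level $j$. Between the third gates of consecutive even-generation nodes, the scaled solution performs the motion described in Lemma 3. By (7) and the choices of $M_j$ and $\delta$, the scaled anchors of these nodes satisfy (5). By Lemma 2, the anchor of the leaf has norm at most $2^{j-1}$. The anchor of the next root has norm at most $1.1^3\cdot2^{j-1}<2^j$, so its level is at most $j-1$.

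The level thus drops by at least one in each passage from root to root. These passages have uniformly bounded duration, and during a passage of level $j$ the state is bounded by a fixed multiple of $2^j$. This proves the exponential estimate in (4) on the domain of the solution.

For the inter-event times, let $y=x(t_k)$. All the solutions considered lie in one ball, on which $\psi$ has a Lipschitz constant $L_\psi$. Before the next event, $|x|\ge0.9|y|$, and (9) gives $|\dot x|\le C''|y|$ with $C''$ depending only on $R$. At the event,
$$0.45\,\sigma|y|\le\sigma|\psi(x)|=|\psi(y)-\psi(x)|\le L_\psi C''|y|\,(t_{k+1}-t_k).$$
So $\tau:=0.45\,\sigma/(L_\psi C'')$ is a minimum inter-event time, and the solution exists for all $t\ge0$.

The first two further properties follow from Lemma 5 and (9). If $\zeta(x)=x$, then $\zeta_j=\zeta$ for all $j$, and every level can use the same construction. The closed loop then commutes with $x\mapsto2x$, so the constants for $R=1$ serve for all $R$. ∎

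### 4.3. Discussion

#### Other controllers and other noise models

The proof of necessity uses only the estimate (4). Under Assumptions 1–3, a static error-library scheme therefore achieves this estimate whenever any controller does, even one that is told the true pair $(A,B)$.

Sufficiency uses only the conclusion of Lemma 1. The theorem thus holds for every compact set $\Sigma$ on which $w^\top Bu_0>0$ for some fixed $w,u_0$, whatever noise model or prior knowledge produced it.

#### Limitations

The constants of Lemma 2 come from compactness, and we give no bound on the number of stations. The library has few entries, but they are intricate functions that depend on the data. The inputs can be large, and $\tau$ and $\delta$ can be very small. We make no claim of savings in communication.

The closed loop tolerates small perturbations proportional to the state. Persistent disturbances and online measurement noise are not treated. We also leave open the case in which Assumption 3 fails, and whether $\kappa$ can always be made continuous outside the full-rank case.

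## 5. Examples

### 5.1. A polynomial system for which emulation fails

Take $\zeta(x)=(x_1,x_2,x_1^2,x_2^3)$ and, for $\vartheta\in[0,1]$,
$$\dot x_1=f_\vartheta(x):=-x_2^3-(1-\vartheta)x_1+\vartheta(4x_2-3x_1^2),\qquad\dot x_2=u .$$
All these systems agree on the parabola $x_1+4x_2-3x_1^2=0$. With $x$ on this parabola and $u$ arbitrary, the vectors $(\zeta(x),u)$ span the orthogonal complement of $(1,4,-3,0,0)$.

Let the true system have $\vartheta=\frac12$. Record four samples that span this complement, each $N$ times, and one sample at $x=(0,\frac12)$, $u=0$. Let the actual noise be zero and the noise bound be $\Delta=(1,0)$. Assumptions 1–3 hold, and the data determine the equation for $x_2$. As $N$ grows, $\Sigma$ decreases to the segment $\vartheta\in[0,1]$.

**Proposition 2.** *For large $N$, a scheme (2)–(3) stabilizes $\Sigma$. However, no continuous feedback $u=\kappa(x)$, applied without sampling, makes the origin asymptotically stable for both $\vartheta=0$ and $\vartheta=1$ with $[-1,1]^2$ in the basin of attraction.*

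*Proof.* Property (S2) holds on the segment, hence near it. A nearby consistent system has $\dot x_1=f(x)+b_1u$ with $b_1$ small. The derivative of $x_1-b_1x_2$ does not involve $u$. For fixed $x_1-b_1x_2$, it is a cubic in $x_2$ with leading coefficient near $-1$. To obtain (S1), move $x_2$ quickly to a large value of suitable sign, wait until $x_1-b_1x_2=0$, and move $x_2$ quickly back to zero. So Theorem 1 applies.

Now suppose that a continuous feedback with the stated properties exists. It cannot vanish at a nonzero point of $[-1,1]^2$ where $f_0$ or $f_1$ vanishes, since that point would be an equilibrium.

An asymptotically stable planar equilibrium has index $+1$ [16]. For the field $(f_\vartheta,\kappa)$, this forces $\kappa>0$ on the branch of $\{f_\vartheta=0\}$ that leaves the origin in the direction $(-\partial_2f_\vartheta(0),\partial_1f_\vartheta(0))$, and $\kappa<0$ on the opposite branch. For $0<t\le1$, the cases $\vartheta=0$ and $\vartheta=1$ give
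$$\kappa(-t^3,t)<0,\qquad \kappa\Big(-\sqrt{(4t-t^3)/3},\,t\Big)>0 .$$
At $t=1$ both points equal $(-1,1)$, a contradiction. ∎

### 5.2. A linear system with an exponential gap in noise tolerance

Let $n\ge2$ and $\zeta(x)=x$. In this example $e_1,\dots,e_n$ are the coordinate vectors of $\mathbb R^n$, and $S$ is the shift with $Se_i=e_{i+1}$ and $Se_n=0$. The true system is $A_c=2I+S$, $B_c=e_1$. Take $W=I$, zero actual noise, and $\Delta=\epsilon I$ with $0<\epsilon<1$. Then Assumptions 1–3 hold and
$$\Sigma=\{(A,B):\|[A-A_c\ \ B-B_c]\|\le\epsilon\}.$$

**Proposition 3.** *(a) If $\epsilon<\sin\frac\pi{n+1}$, a scheme (2)–(3) stabilizes $\Sigma$, with constants independent of $R$.*

*(b) If $\epsilon>5e^{-(n-1)/4}$, there is no positive definite $C^1$ function $V$ such that, for every small $x\ne0$, some $u$ gives $\frac{\partial V}{\partial x}(x)(Ax+Bu)<0$ for all $(A,B)\in\Sigma$.*

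*Proof.* For $z\in\mathbb C$, the matrix $[zI+S\ \ e_1]$ times its adjoint equals $(1+|z|^2)I+zS^\top+\bar zS$. Its least eigenvalue is
$$1+|z|^2-2|z|\cos\tfrac\pi{n+1}\ \ge\ \sin^2\tfrac\pi{n+1}.$$
Under the condition in (a), the Hautus test shows that every pair in $\Sigma$ is controllable. Theorem 1 gives (a).

For (b), suppose that $V$ exists, and let $\Omega$ be a small compact sublevel set around the origin. If $x$ maximizes $p^\top x$ over $\Omega$ and $p\ne0$, the gradient of $V$ at $x$ is a positive multiple of $p$. So, for some $u$,
$$p^\top A_cx+p_1u+\epsilon|p|\,|(x,u)|<0 .$$
Whenever $|p_1|\le\epsilon|p|$, this gives $p^\top A_cx<0$. Hence the norm
$$|p|_\Omega:=\max_{x\in\Omega}p^\top x+\max_{x\in\Omega}(-p^\top x)$$
does not increase along $\dot p=A_c^\top p$ while $|p_1|\le\epsilon|p|$.

Let $\bar p$ maximize $|\cdot|_\Omega$ on the unit sphere, let $\bar t:=(n-1)/4$, and consider the solutions
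$$p_\pm(t):=e^{2t}\Big(e^{S^\top t}e_n\pm\tfrac\epsilon4e^{-\bar t}e^{S^\top(t-\bar t)}\bar p\Big),\qquad0\le t\le\bar t .$$
The second term in the parentheses has norm at most $\epsilon/4$. The first has norm at least one, and its first entry is
$$\frac{t^{n-1}}{(n-1)!}\le(e/4)^{n-1}\le e^{-\bar t}\le\frac\epsilon4 .$$
Both solutions therefore satisfy $|p_1|\le\epsilon|p|$, and
$$\tfrac\epsilon2e^{\bar t}|\bar p|_\Omega=|p_+(\bar t)-p_-(\bar t)|_\Omega\le|p_+(0)|_\Omega+|p_-(0)|_\Omega\le\tfrac52|\bar p|_\Omega .$$
This contradicts $\epsilon>5e^{-\bar t}$. ∎

For $n=50$, a stabilizing scheme exists up to $\epsilon=0.06$. Every design based on a common $C^1$ Lyapunov function already fails at $\epsilon=2.4\cdot10^{-5}$.

## 6. Concluding remarks

For full-rank noisy data that exclude $B=0$, the error-library rule with an enlarged library stabilizes all consistent systems exactly when each of them is stabilizable. Neither ISS, nor a common Lyapunov function, nor a common continuous-time stabilizer is required. The triggering rule supplies the memory needed to adapt to the true system.

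The main remaining question is quantitative: how much of the gap shown in Section 5 can be recovered with libraries that are simple to compute and keep the inter-event times large?

## References

[1] H. Chen, C. De Persis, A. Bisoffi, P. Tesi. Event-triggered control of nonlinear systems from data. arXiv:2512.01938, 2025.

[2] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control* 52, 2007.

[3] C. De Persis, R. Postoyan, P. Tesi. Event-triggered control from data. *IEEE Trans. Automat. Control* 69, 2024.

[4] Z. Yang, X. Lyu, D. Shi, L. Shi. Data-driven co-design of event-triggered and sparse control for resource-aware networked control systems. arXiv:2605.17816, 2026.

[5] A. Bisoffi, C. De Persis, P. Tesi. Data-driven control via Petersen's lemma. *Automatica* 145, 2022.

[6] Z. Hu, Z.-W. Liu. Neural controller synthesis from data with measurement errors. arXiv:2612.20414, 2026.

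[7] H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. *IEEE Trans. Automat. Control* 65, 2020.

[8] A. Shakouri, M. Heidema, H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[9] X. Zeng, N. Ozay, M. Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.

[10] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.* 6, 1985.

[11] M. Fu, B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automat. Control* 31, 1986.

[12] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control* 6, 1968.

[13] M. J. Khojasteh, P. Tallapragada, J. Cortés, M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594, 2016.

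[14] I. Karafyllis, M. Kontorinaki, M. Krstic. Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters. arXiv:1811.10833, 2018.

[15] V. I. Utkin. *Sliding Modes in Control and Optimization.* Springer, 1992.

[16] M. A. Krasnosel'skiĭ, P. P. Zabreĭko. *Geometrical Methods of Nonlinear Analysis.* Springer, 1984.
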